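# Dual-IMU Observability from Relative Acceleration and Jerk

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the observability of the Dual-IMU system, in which two mobile agents each carry an IMU and all four biases are unknown. Lai, Guo, and Wu proved that the noise-free system, with constant biases and unrestricted inputs, is locally weakly observable from relative position alone. Their proof computes the rank of a $41\times22$ matrix and requires a symbolic QR decomposition. We give a short proof with no rank computation. Under constant IMU readings, the coefficients of the relative acceleration and jerk give the orientation and the biases in closed form. The rank condition at every state then follows from the chain rule. For the same model, the formulas also give global observability up to the sign of the quaternion. Finally, we linearize the acceleration equation to recover the known sufficient conditions for unobservable directions under special motions.

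## I. Introduction

Many localization tasks concern the pose of one moving body in the frame of another, as when a headset is tracked inside a car. With one Inertial Measurement Unit (IMU) on each body, this pose can be propagated without a global reference. The price is four unknown bias vectors, which must be inferred from relative observations only.

Lai, Guo, and Wu [1] showed that this is possible. Their main theorem says that the system is locally weakly observable under general motion, even if only the relative position is measured. The proof [1, Appendix D] takes the gradients of fifteen Lie derivatives and arranges them in a $41\times22$ matrix with nested block-triangular structure. One $10\times4$ quaternion block is then handled by a symbolic QR decomposition.

In this paper, we solve for the state instead. When the IMU readings are constant, the second and third derivatives of the relative position are short polynomials in those readings, and the state can be read from their coefficients. A map with a smooth left inverse has an injective differential, so the gradients never need to be computed. For the noise-free model with constant biases, our contributions are:

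- We prove the theorem of [1] at every state, using two kinematic identities and the chain rule.
- We show that, when the inputs can be chosen freely, the state is determined globally up to the sign of the quaternion. One explicit piecewise-constant input suffices.
- We obtain all the sufficient conditions for unobservable directions proved in [1] from one linearized equation, without the state transition matrix.

The main proof is Appendix A, which does not depend on the other appendices.

## II. Related Work

The rank test for nonlinear systems is due to Hermann and Krener [2]. Recovering unknowns from Taylor coefficients of the output is also classical, e.g., Pohjanpalo [3], and Sontag [4] studied polynomial reconstruction of the state. For single-agent inertial navigation, Tang et al. [5] and Wu et al. [6] established global observability by solving directly for the initial state. We follow this constructive approach.

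For two agents, Martinelli [7] studied the same 22-dimensional state with bearing measurements, which are undefined when the agents coincide, and found all four biases observable. His closed-form solution assumes unbiased readings, with the gyroscope biases estimated by numerical minimization. Melis et al. [8] proved uniform observability of the bias-free system under persistent excitation. Both works treat the entries of the rotation matrix as linear unknowns, as we do. Xia and Pei [9] rederived the unobservable bias directions through preintegration.

The closest work is [1]. We take from it the model, the velocity variable $\mathbf v'$, and the list of unobservable directions, but use none of its observability results. Most of the coefficients that we use also occur among its Lie derivatives. The difference is that we invert their values, whereas [1] analyzes their gradients.

## III. Dual-IMU State Estimation

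This section recalls the model of [1, Sect. IV-A].

### A. System State and Dynamic Model

The state is

$$
\mathbf x=(\mathbf p,\ \mathbf v',\ \mathbf q,\ \mathbf b_{g_1},\ \mathbf b_{g_2},\ \mathbf b_{a_1},\ \mathbf b_{a_2})\in\mathcal M,
\qquad
\mathcal M=\{\mathbf x\in\mathbb R^{22}:\|\mathbf q\|=1\}.
$$

Here $\mathbf p$ and $\mathbf q$ are the position and orientation of the target IMU (index 2) in the frame of the reference IMU (index 1). The vector $\mathbf v'$ is the difference of their global velocities, expressed in that frame. The gyroscope biases $\mathbf b_{g_n}$ and accelerometer biases $\mathbf b_{a_n}$ are constant. We write $\mathbf C=\mathbf C(\mathbf q)$ for the rotation matrix, whose entries are quadratic in $\mathbf q$, and $[\mathbf y_\times]$ for the cross-product matrix of $\mathbf y$.

The input $\mathbf u=(\boldsymbol\omega_{1m},\boldsymbol\omega_{2m},\mathbf a_{1m},\mathbf a_{2m})\in\mathbb R^{12}$ collects the IMU readings. The true angular velocities and specific forces are

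$$
\boldsymbol\omega_n=\boldsymbol\omega_{nm}-\mathbf b_{g_n},\qquad
\mathbf a_n=\mathbf a_{nm}-\mathbf b_{a_n},\qquad n=1,2. \tag{1}
$$

With $\boldsymbol\Omega=[\boldsymbol\omega_{1\times}]$, the dynamics are

$$
\dot{\mathbf p}=\mathbf v'-\boldsymbol\Omega\mathbf p,\qquad
\dot{\mathbf v}'=\mathbf C\mathbf a_2-\mathbf a_1-\boldsymbol\Omega\mathbf v', \tag{2}
$$

and $\dot{\mathbf q}=\frac12\big(\mathbf q\otimes(0,\boldsymbol\omega_2)-(0,\boldsymbol\omega_1)\otimes\mathbf q\big)$. In matrix form, the last equation reads

$$
\dot{\mathbf C}=\mathbf C[\boldsymbol\omega_{2\times}]-\boldsymbol\Omega\mathbf C. \tag{3}
$$

The system is input-affine: $\dot{\mathbf x}=\mathbf f_{\mathbf u}(\mathbf x)$, where $\mathbf f_{\mathbf u}=\mathbf f_0+\sum_{i=1}^{12}u_i\mathbf f_i$. For a given reading, replacing $\mathbf v'$ by $\mathbf v=\dot{\mathbf p}$ is an invertible change of variables, so either velocity may be used in the state.

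### B. Relative Pose Measurement Model

The relative position measurement $\mathbf{dp}$ is $\mathbf h_1=\mathbf p$. As in [1], the constraint function $h_0=\|\mathbf q\|^2$ is counted as an output. The relative orientation measurement $\mathbf{dq}$ is used only where we say so.

## IV. Nonlinear Observability Analysis under General Motion

As in the analysis of [1], general motion means that no constraint is placed on the input.

### A. Observability Rank Condition

The rows of the observability matrix $\mathcal O(\mathbf x)$ are the gradients of the outputs and of their iterated Lie derivatives along $\mathbf f_0,\dots,\mathbf f_{12}$. We use one external result [2, Theorem 3.1]: if $\mathcal O(\mathbf x)$ has full column rank, then the system is *locally weakly observable* at $\mathbf x$. This means that, for every sufficiently small open neighborhood $V$ of $\mathbf x$, each other state in $V$ can be distinguished from $\mathbf x$ by an input that keeps both trajectories in $V$.

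### B. Observability with Only $\mathbf{dp}$ Measurement

**Theorem 1.** *Consider the model of Sect. III with unrestricted inputs and only the $\mathbf{dp}$ measurement.*

*(a) At every $\mathbf x\in\mathcal M$, the rows of $\mathcal O(\mathbf x)$ of order at most three have rank 22. Hence the system is locally weakly observable.*

*(b) If two initial states give the same output near $t=0$ for every constant input, then they are equal up to the sign of $\mathbf q$.*

Part (a) is the theorem of [1]. It continues to hold when $\mathbf{dq}$ is added, since this only adds rows to $\mathcal O$.

For the proof, we apply a constant input $\mathbf u$ and regard the initial acceleration $\ddot{\mathbf p}$ and jerk $\mathbf p^{(3)}$ as functions of $\mathbf u$. At $\mathbf u=\mathbf 0$,

$$
\begin{aligned}
\frac{\partial\ddot{\mathbf p}}{\partial\mathbf a_{2m}}&=\mathbf C, &
\frac{\partial\mathbf p^{(3)}}{\partial\mathbf a_{1m}}&=-2[\mathbf b_{g_1\times}],\\[4pt]
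\frac{\partial\mathbf p^{(3)}}{\partial\boldsymbol\omega_{2m}}&=\mathbf C[\mathbf b_{a_2\times}],\qquad &
\frac{\partial\mathbf p^{(3)}}{\partial\mathbf a_{2m}}&=3[\mathbf b_{g_1\times}]\mathbf C-\mathbf C[\mathbf b_{g_2\times}].
\end{aligned} \tag{4}
$$

Each matrix reveals one new unknown. The complete proof is in Appendix A.

### C. Observability from a Single Motion

Theorem 1 allows different inputs to separate different pairs of states. In fact, one input separates all of them. Let $\mathbf e_1,\mathbf e_2$ be the first two coordinate vectors of $\mathbb R^3$.

**Proposition 2.** *In the model of Sect. III, fix $0<t_1<\dots<t_6<T$ and start with $\mathbf u=\mathbf 0$. At these six times, add $\mathbf e_1$ and then $\mathbf e_2$ to $\mathbf a_{1m}$, next do the same to $\mathbf a_{2m}$, and finally do the same to $\boldsymbol\omega_{2m}$. Then $\mathbf p$ on $[0,T]$ determines the initial state up to the sign of $\mathbf q$.*

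The proof is in Appendix B. The sign ambiguity is unavoidable, since $\mathbf q$ and $-\mathbf q$ describe the same orientation.

## V. Unobservable Directions under Special Motions

We now fix a smooth trajectory on $[0,T]$ and linearize about it. The error state of [1] is

$$
(\tilde{\mathbf p},\ \tilde{\mathbf v},\ \delta\boldsymbol\theta,\ \tilde{\mathbf b}_{g_1},\ \tilde{\mathbf b}_{g_2},\ \tilde{\mathbf b}_{a_1},\ \tilde{\mathbf b}_{a_2}),
$$

where $\mathbf v=\dot{\mathbf p}$ and the variation of $\mathbf C$ is $\mathbf C[\delta\boldsymbol\theta_\times]$. An initial error is *unobservable* if the linearized output vanishes on $[0,T]$. It then lies in the null space of the linear observability matrix for any sampling times in that interval.

Let $\mathbf C_0=\mathbf C(0)$, and define $\mathbf K(t)$ by

$$
\mathbf K\mathbf y=\boldsymbol\omega_1\times(\mathbf p\times\mathbf y)+(\boldsymbol\omega_1\times\mathbf p+2\mathbf v)\times\mathbf y.
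$$

**Proposition 3.** *For a given initial error, let $\boldsymbol\phi$ solve*

$$
\dot{\boldsymbol\phi}=-\boldsymbol\omega_1\times\boldsymbol\phi+\tilde{\mathbf b}_{g_1}-\mathbf C\tilde{\mathbf b}_{g_2},\qquad
\boldsymbol\phi(0)=\mathbf C_0\,\delta\boldsymbol\theta(0). \tag{5}
$$

*The error is unobservable with $\mathbf{dp}$ if and only if $\tilde{\mathbf p}(0)=\tilde{\mathbf v}(0)=\mathbf 0$ and*

$$
\mathbf r\triangleq\boldsymbol\phi\times\mathbf C\mathbf a_2-\mathbf K\tilde{\mathbf b}_{g_1}+\tilde{\mathbf b}_{a_1}-\mathbf C\tilde{\mathbf b}_{a_2} \tag{6}
$$

*vanishes on $[0,T]$. It is unobservable with both $\mathbf{dp}$ and $\mathbf{dq}$ if and only if, in addition, $\boldsymbol\phi\equiv\mathbf 0$.*

This criterion yields the directions below, and Appendix C contains the proofs. Blocks that are not listed are zero. The vectors $\boldsymbol\xi,\boldsymbol\alpha,\boldsymbol\beta$ are constant, and $\mathbf y\parallel\boldsymbol\xi$ means that $\mathbf y$ is a multiple of $\boldsymbol\xi$, possibly zero. All conditions are required throughout $[0,T]$. As in [1, Appendix E], they are sufficient conditions, and we do not claim that the list is exhaustive.

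### A. Unobservable Directions with Both $\mathbf{dp}$ and $\mathbf{dq}$ Measurements

Let $\boldsymbol\omega_r=\mathbf C\boldsymbol\omega_2-\boldsymbol\omega_1$ be the relative angular velocity.

- The direction $\mathbf b_{a+}^{\boldsymbol\xi}$:
  - *Physical Quantity:* a common accelerometer offset, $\tilde{\mathbf b}_{a_1}=\boldsymbol\xi$ and $\tilde{\mathbf b}_{a_2}=\mathbf C_0^T\boldsymbol\xi$.
  - *Sufficient Conditions:* $\boldsymbol\omega_r\parallel\boldsymbol\xi$.
- The direction $\mathbf b_{g+}^{\boldsymbol\xi}$:
  - *Physical Quantity:* a common gyroscope offset, $\tilde{\mathbf b}_{g_1}=\boldsymbol\xi$ and $\tilde{\mathbf b}_{g_2}=\mathbf C_0^T\boldsymbol\xi$.
  - *Sufficient Conditions:* $\boldsymbol\omega_r,\mathbf v\parallel\boldsymbol\xi$, and at each time either $\mathbf p=\mathbf 0$, or $\boldsymbol\omega_1=\mathbf 0$, or $\mathbf p,\boldsymbol\omega_1\parallel\boldsymbol\xi$.

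The first item covers both accelerometer cases of [1]. The second covers its conditions c1, c2, and c3, with $\boldsymbol\xi$ arbitrary, the relative rotation axis, and $\boldsymbol\alpha$, respectively.

### B. Additional Unobservable Directions with Only $\mathbf{dp}$ Measurement

- The directions $\boldsymbol\theta^{\boldsymbol\alpha}$ and $\mathbf b_{g_1}^{\boldsymbol\alpha}$:
  - *Physical Quantity:* a yaw error $\delta\boldsymbol\theta=\mathbf C_0^T\boldsymbol\alpha$ and, separately, a yaw-rate error $\tilde{\mathbf b}_{g_1}=\boldsymbol\alpha$.
  - *Sufficient Conditions:* $\mathbf v,\mathbf a_1,\boldsymbol\omega_1\parallel\boldsymbol\alpha$ and $\boldsymbol\omega_1\times\mathbf p=\mathbf 0$.
- The direction $\boldsymbol\theta^{\boldsymbol\beta}$:
  - *Physical Quantity:* a tilt $\delta\boldsymbol\theta=\mathbf C_0^T\boldsymbol\beta$, compensated by $\tilde{\mathbf b}_{a_1}=\boldsymbol\alpha\times\boldsymbol\beta$.
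  - *Sufficient Conditions:* $\boldsymbol\omega_1=\mathbf v=\mathbf 0$ and $(\mathbf a_1-\boldsymbol\alpha)\parallel\boldsymbol\beta$.

The first item is condition c4 of [1]. The second covers c5, where $\mathbf a_1=\boldsymbol\alpha$. It also covers c6, where the reference agent translates along $\boldsymbol\beta$ and $-\boldsymbol\alpha$ is gravity in its frame.

## VI. Conclusions

For the noise-free Dual-IMU model with constant biases and unrestricted inputs, we expressed the state in closed form through the relative position and its first three derivatives under constant readings. This gave the observability theorem of [1] at every state, together with global uniqueness up to the sign of the quaternion. The linearized acceleration equation gave the known unobservable directions under special motions. These results concern exact measurements and do not address the accuracy of an estimator under noise.

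## VII. Appendix

### Appendix A: Proof of Observability under General Motion

**1) Acceleration and jerk.** Apply a constant input $\mathbf u$ from $\mathbf x\in\mathcal M$. By (1), $\boldsymbol\Omega$, $\boldsymbol\omega_2$, $\mathbf a_1$, and $\mathbf a_2$ are constant. Eliminating $\mathbf v'$ from (2) gives

$$
\ddot{\mathbf p}=\mathbf C\mathbf a_2-\mathbf a_1-2\boldsymbol\Omega\dot{\mathbf p}-\boldsymbol\Omega^2\mathbf p. \tag{7}
$$

Differentiating once more and using (3),

$$
\mathbf p^{(3)}=\mathbf C(\boldsymbol\omega_2\times\mathbf a_2)-\boldsymbol\Omega\mathbf C\mathbf a_2-2\boldsymbol\Omega\ddot{\mathbf p}-\boldsymbol\Omega^2\dot{\mathbf p}. \tag{8}
$$

At $t=0$, none of $\mathbf p,\dot{\mathbf p},\mathbf C,\boldsymbol\Omega$ depends on $\mathbf a_{1m}$, $\mathbf a_{2m}$, or $\boldsymbol\omega_{2m}$. The four derivatives in (4) are therefore

$$
\mathbf C,\qquad 2\boldsymbol\Omega,\qquad -\mathbf C[\mathbf a_{2\times}],\qquad \mathbf C[\boldsymbol\omega_{2\times}]-3\boldsymbol\Omega\mathbf C.
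$$

At $\mathbf u=\mathbf 0$ we have $\boldsymbol\omega_n=-\mathbf b_{g_n}$ and $\mathbf a_n=-\mathbf b_{a_n}$, which gives (4).

**2) Recovery of the state.** Let $J(\mathbf x)$ consist of $\mathbf p,\dot{\mathbf p},\ddot{\mathbf p}$ and the four matrices in (4), all taken at $t=0$ and $\mathbf u=\mathbf 0$. Since $\mathbf C^{-1}=\mathbf C^T$, these matrices give $\mathbf C$, $\mathbf b_{g_1}$, $\mathbf b_{a_2}$, and $\mathbf b_{g_2}$ in turn. With $\boldsymbol\Omega=-[\mathbf b_{g_1\times}]$, equations (2) and (7) give the remaining unknowns:

$$
\mathbf v'=\dot{\mathbf p}+\boldsymbol\Omega\mathbf p,\qquad
\mathbf b_{a_1}=\ddot{\mathbf p}+2\boldsymbol\Omega\dot{\mathbf p}+\boldsymbol\Omega^2\mathbf p+\mathbf C\mathbf b_{a_2}.
$$

Each step is polynomial in the entries of $J$. Thus there is a polynomial map $\Psi$ such that

$$
\Psi(J(\mathbf x))=(\mathbf p,\mathbf v',\mathbf C,\mathbf b_{g_1},\mathbf b_{g_2},\mathbf b_{a_1},\mathbf b_{a_2})\qquad\text{for all }\mathbf x\in\mathcal M. \tag{9}
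$$

The outputs under constant inputs determine $J$, and $\mathbf C$ determines $\pm\mathbf q$. This proves Theorem 1(b).

**3) Full column rank.** For a constant input,

$$
\mathbf p^{(k)}(0)=\Big(L_{\mathbf f_0}+\sum_i u_iL_{\mathbf f_i}\Big)^k\mathbf h_1(\mathbf x).
$$

Each entry of $J$ is a coefficient of one of these polynomials in $\mathbf u$, with $k\le3$. It is therefore a sum of Lie derivatives of order at most three.

Suppose that the rows of $\mathcal O(\mathbf x)$ of order at most three annihilate $\delta\mathbf x$. The row $\nabla h_0$ shows that $\delta\mathbf x$ is tangent to $\mathcal M$, so its quaternion block is $\mathbf q\otimes(0,\delta\boldsymbol\theta/2)$ for some $\delta\boldsymbol\theta$. The other rows give $dJ(\delta\mathbf x)=0$. By the chain rule, the right side of (9) has zero derivative along $\delta\mathbf x$. Hence the position, velocity, and bias blocks of $\delta\mathbf x$ vanish, and $\mathbf C[\delta\boldsymbol\theta_\times]=\mathbf 0$. So $\delta\mathbf x=\mathbf 0$, which proves Theorem 1(a). ∎

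### Appendix B: Proof of Observability from a Single Motion

The matrix $\boldsymbol\Omega=-[\mathbf b_{g_1\times}]$ is constant on $[0,T]$. Equations (7) and (8) hold between switches, and $\mathbf p,\dot{\mathbf p},\mathbf C$ are continuous across them.

At $t_1$ and $t_2$, the jerk jumps by $2\boldsymbol\Omega\mathbf e_1$ and $2\boldsymbol\Omega\mathbf e_2$. Two columns determine a $3\times3$ skew-symmetric matrix. We thus know $\mathbf b_{g_1}$, then $\mathbf v'$ from (2), and also the signal

$$
\mathbf s\triangleq\ddot{\mathbf p}+2\boldsymbol\Omega\dot{\mathbf p}+\boldsymbol\Omega^2\mathbf p+\mathbf a_{1m}=\mathbf C\mathbf a_2+\mathbf b_{a_1}.
$$

On $[0,t_5]$, the rotation $\mathbf C(t)=e^{-t\boldsymbol\Omega}\,\mathbf C(0)\,e^{-t[\mathbf b_{g_2\times}]}$ is analytic. The pieces of $\mathbf s$ on $(t_2,t_3)$, $(t_3,t_4)$, and $(t_4,t_5)$ therefore have unique analytic extensions to $[0,t_5]$. Their successive differences are $\mathbf C(t)\mathbf e_1$ and $\mathbf C(t)\mathbf e_2$, which determine $\mathbf C$ on that interval. Equation (3) now gives $\mathbf b_{g_2}$, and then $\mathbf C$ on all of $[0,T]$.

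At $t_5$ and $t_6$, the jerk jumps by $\mathbf C(t_5)(\mathbf e_1\times\mathbf a_2)$ and $\mathbf C(t_6)(\mathbf e_2\times\mathbf a_2)$, where $\mathbf a_2=\mathbf e_1+\mathbf e_2-\mathbf b_{a_2}$. These jumps determine $\mathbf a_2$, and hence $\mathbf b_{a_2}$. Finally, $\mathbf b_{a_1}=\mathbf s-\mathbf C\mathbf a_2$. ∎

### Appendix C: Proof of Unobservable Directions under Special Motions

**1) The criterion.** Put $\boldsymbol\phi=\mathbf C\,\delta\boldsymbol\theta$, so that the variation of $\mathbf C$ is $[\boldsymbol\phi_\times]\mathbf C$. The readings are fixed, so $\boldsymbol\omega_n$ and $\mathbf a_n$ vary by the constants $-\tilde{\mathbf b}_{g_n}$ and $-\tilde{\mathbf b}_{a_n}$. Varying (3) and multiplying on the right by $\mathbf C^T$ gives

$$
[\dot{\boldsymbol\phi}_\times]=[\boldsymbol\phi_\times]\boldsymbol\Omega-\boldsymbol\Omega[\boldsymbol\phi_\times]+[(\tilde{\mathbf b}_{g_1}-\mathbf C\tilde{\mathbf b}_{g_2})_\times],
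$$

which is (5).

For a time-varying input, the right side of (7) has the extra term $-\dot{\boldsymbol\Omega}\mathbf p$. Varying that equation gives

$$
\ddot{\tilde{\mathbf p}}+2\boldsymbol\Omega\dot{\tilde{\mathbf p}}+(\boldsymbol\Omega^2+\dot{\boldsymbol\Omega})\tilde{\mathbf p}=\mathbf r.
$$

By uniqueness for linear differential equations, $\tilde{\mathbf p}\equiv\mathbf 0$ if and only if its initial data and $\mathbf r$ vanish. The linearized $\mathbf{dq}$ output vanishes if and only if $\boldsymbol\phi$ does. This proves Proposition 3.

**2) The directions.** We use two facts.

(i) If $\boldsymbol\omega_r\parallel\boldsymbol\xi$, then $\mathbf C\mathbf C_0^T\boldsymbol\xi=\boldsymbol\xi$. Indeed, (3) reads $\dot{\mathbf C}=[\boldsymbol\omega_{r\times}]\mathbf C$, so $\mathbf C^T\boldsymbol\xi$ is constant.

(ii) Suppose that $\mathbf v\parallel\boldsymbol\xi$ and that $\mathbf p=\mathbf 0$, or $\boldsymbol\omega_1=\mathbf 0$, or $\mathbf p,\boldsymbol\omega_1\parallel\boldsymbol\xi$. Then every term of $\mathbf K\boldsymbol\xi$ vanishes.

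Now we substitute each direction into (5) and (6).

- For $\mathbf b_{a+}^{\boldsymbol\xi}$, we have $\boldsymbol\phi\equiv\mathbf 0$, and $\mathbf r=\boldsymbol\xi-\mathbf C\mathbf C_0^T\boldsymbol\xi=\mathbf 0$ by (i).
- For $\mathbf b_{g+}^{\boldsymbol\xi}$, fact (i) gives $\boldsymbol\phi\equiv\mathbf 0$, and $\mathbf r=-\mathbf K\boldsymbol\xi=\mathbf 0$ by (ii).
- For $\boldsymbol\theta^{\boldsymbol\alpha}$ and $\mathbf b_{g_1}^{\boldsymbol\alpha}$, the solutions of (5) are $\boldsymbol\phi=\boldsymbol\alpha$ and $\boldsymbol\phi=t\boldsymbol\alpha$. Since $\boldsymbol\Omega\mathbf p=\boldsymbol\Omega\mathbf v=\mathbf 0$, equation (2) gives $\mathbf C\mathbf a_2=\dot{\mathbf v}+\mathbf a_1\parallel\boldsymbol\alpha$. Also $\mathbf p\parallel\boldsymbol\alpha$ whenever $\boldsymbol\omega_1\ne\mathbf 0$, so $\mathbf K\boldsymbol\alpha=\mathbf 0$ by (ii). Hence $\mathbf r=\mathbf 0$ in both cases.
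- For $\boldsymbol\theta^{\boldsymbol\beta}$, we have $\boldsymbol\phi=\boldsymbol\beta$, and (2) gives $\mathbf C\mathbf a_2=\mathbf a_1$. Hence $\mathbf r=\boldsymbol\beta\times(\mathbf a_1-\boldsymbol\alpha)=\mathbf 0$. ∎
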